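# The Critical Condition Number of Strongly Copositive Complementarity Problems over Pointwise Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karamardian proved that a continuous, strongly copositive map on a closed convex cone in $E^n$ gives a solvable complementarity problem. We determine when this conclusion is independent of the dimension, for affine maps on cones defined by a pointwise constraint. Let $C\neq E^d$ be a solid, closed, convex cone, and let $\kappa$ bound the ratio of the norm of the linear part to its copositivity constant. On the cone of square-integrable functions from $[0,1]$ into $C$, all such problems are solvable if, and only if, $\kappa\leqslant\kappa_0$. The constant $\kappa_0$ is given explicitly by the largest angle in the polar of $C$, and it equals 2 for self-polar cones. Above $\kappa_0$ there are affine problems without approximate solutions, and the worst residual is found up to factors depending on $C$. On $C^n$, the same constant marks the point where the number of evaluations needed for a small fixed relative residual changes from a constant to the order of $n$.

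## 1. Introduction

Let $K$ be a closed convex cone in a real Hilbert space $H$, with polar $K^*=\{y\mid\langle x,y\rangle\geqslant0\text{ for all }x\in K\}$. Given $F:K\to H$, the *generalized complementarity problem* (GCP) asks for a point $x$ with

$$x\in K,\qquad F(x)\in K^*,\qquad\langle x,F(x)\rangle=0.\tag{1}$$

Extending work of Habetler and Price (Ref. 1), Karamardian (Ref. 2, Theorem 4.3) showed that (1) is solvable when $H$ is finite-dimensional and $F$ is continuous and strongly $K$-copositive. For $F(x)=Mx+q$, the hypothesis is that $\langle x,Mx\rangle\geqslant k\|x\|^2$ on $K$ for some $k>0$. This hypothesis does not involve the dimension, which enters the proof through the compactness of a ball.

The infinite-dimensional existence theorems known to us add some form of monotonicity, compactness, or weak semicontinuity; see, for instance, Refs. 2–4. In the negative direction, Ernst and Théra (Ref. 5) showed that a bounded linear operator which is not pseudomonotone in the sense of Brezis gives an unsolvable variational inequality on some bounded, closed, convex set. Lin and Sternfeld (Ref. 6) constructed Lipschitz self-maps without approximate fixed points on every noncompact, closed, convex subset of a Banach space. The first result concerns exact solutions on a set fitted to the operator. The second uses nonlinear maps fitted to the set.

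In this paper, the map is affine and the cone is fixed in advance. It consists of the functions with values in a solid, closed, convex cone $C\neq E^d$. Put

$$\gamma=\max\{-y^Ty'\mid y,y'\in C^*,\ |y|\leqslant1,\ |y'|\leqslant1\},\qquad\kappa_0=\frac2{1+\gamma}.\tag{2}$$

On $L^2([0,1];C)$, problem (1) is solvable whenever $\|M\|/k\leqslant\kappa_0$. This part is elementary (Section 3). Our main result is the converse (Section 4). For every $\kappa>\kappa_0$, there is an affine problem with $\|M\|/k\leqslant\kappa$ which has no approximate solutions. Its relative residual is of the largest possible order as $\kappa\downarrow\kappa_0$, and it tends to 1, the value guaranteed by $x=0$, at the best possible rate as $\kappa\to\infty$. In particular, the critical ratio for the nonnegative functions in $L^2[0,1]$ is exactly 2.

On $C^n$, solutions always exist. We show in Section 5 that, for $\kappa>\kappa_0$, approximating them to a small fixed relative residual takes on the order of $n$ evaluations of $F$. This holds for randomized algorithms, and also for deterministic algorithms which may multiply by $M^T$. The exponential lower bounds of Refs. 7–8 concern nonlinear maps, while the matrix–vector bounds for linear equations in Refs. 9–10 grow only with the condition number or the accuracy. Here the map is affine, and both quantities stay fixed.

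Several ideas are borrowed. Simon and Tomkowicz (Ref. 11) obtained a Bayesian game without approximate equilibria from a recursion whose solutions cannot be approximated by functions of finitely many coordinates. Lemma 4.2 is a Gaussian counterpart of this idea, and it is related to the failure of endogeny studied in Ref. 12. The upper bound on the residual adapts Goebel's estimate of minimal displacement (Ref. 13). Section 5 uses the usual conditioning of a Gaussian matrix on past queries (compare Ref. 9) and a resisting oracle in the manner of Nemirovsky (Ref. 14).

## 2. Condition Number and Residual

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norms of Hilbert spaces and their operators. The projection onto $K$ is denoted by $P_K$. By Moreau's decomposition, $z=P_Kz-P_{K^*}(-z)$ for every $z$, and the two terms are orthogonal.

**Definition 2.1.** Let $\kappa\geqslant1$. The class $\mathcal A(K,\kappa)$ consists of the affine maps $F(x)=Mx+q$ such that, for some $k>0$,

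$$\langle x,Mx\rangle\geqslant k\|x\|^2\quad\text{for all }x\in K,\qquad\|M\|\leqslant\kappa k.$$

The class $\mathcal F(K,\kappa)$ consists of the maps $F:K\to H$ which, for some $k>0$, are Lipschitz with constant $\kappa k$ and satisfy

$$\langle x-y,F(x)-F(y)\rangle\geqslant k\|x-y\|^2\qquad\text{whenever }y\in K,\ x-y\in K.\tag{3}$$

Condition (3) is the strong $K$-monotonicity of Ref. 1. Clearly, $\mathcal A(K,\kappa)\subset\mathcal F(K,\kappa)$. Our positive results hold for the larger class, and our examples belong to the smaller one.

**Definition 2.2.** The *residual* of $F$ at $x\in K$ is

$$\delta_F(x)=\min\{\|e\|\mid F(x)+e\in K^*,\ \langle x,F(x)+e\rangle=0\}.$$

We put $\delta(F)=\inf_{x\in K}\delta_F(x)$.

Thus $\delta_F(x)$ is the distance from $F(x)$ to the cone $K^*\cap x^\perp$, and it vanishes exactly at the solutions of (1). Also, $\delta_F(0)\leqslant\|F(0)\|$. The next lemma compares the residual with other measures of error.

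**Lemma 2.1.** Let $F$ be Lipschitz with constant $L$. Let $x\in K$, $\theta>0$, and $x'=P_K(x-\theta F(x))$. Then,

$$\delta_F(x')\leqslant(L+1/\theta)\|x-x'\|.\tag{4}$$

If $\theta=1$, then $\|x-x'\|\leqslant\|F(x)-y\|+\langle x,y\rangle^{1/2}$ for every $y\in K^*$.

**Proof.** The vector $F(x)+(x'-x)/\theta$ lies in $K^*$ and is orthogonal to $x'$, which gives (4). For the second assertion, put $x''=P_K(x-y)$ and $y''=x''-x+y$. Then $\|x'-x''\|\leqslant\|F(x)-y\|$. Since $y''\in K^*$ is orthogonal to $x''$,

$$\|x-x''\|^2=\langle x-x'',y-y''\rangle\leqslant\langle x,y\rangle.\qquad∎$$

Suppose that $F\in\mathcal F(K,\kappa)$ and $\delta(F)>0$. By the lemma, the map $x\mapsto P_K(x-F(x))$ has no approximate fixed points in $K$. Nor is there a sequence $x_j\in K$ with $\operatorname{dist}(F(x_j),K^*)\to0$ and $\langle x_j,F(x_j)\rangle\to0$. Indeed, (3) makes such a sequence bounded, and the lemma would then give $\delta(F)=0$.

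For the rest of the paper, $C\neq E^d$ is a closed convex cone in $E^d$ which is solid, that is, has interior points. The numbers $\gamma$ and $\kappa_0$ are given by (2). Since $C^*$ contains no line, we have $0\leqslant\gamma<1$ and $1<\kappa_0\leqslant2$. The value 2 occurs exactly when $C^*\subset C$. This includes the nonnegative orthant, the Lorentz cone, and the semidefinite cone. A circular cone of half-angle $\varphi\leqslant\pi/4$ has $\kappa_0=\sec^2\varphi$.

For a probability space $\Omega$, let $L^2(\Omega;C)$ be the cone of functions in $L^2(\Omega;E^d)$ with values almost everywhere in $C$. Its polar is $L^2(\Omega;C^*)$. By (2) and the Cauchy–Schwarz inequality,

$$-\langle y,y'\rangle\leqslant\gamma\|y\|\,\|y'\|\qquad\text{for all }y,y'\in L^2(\Omega;C^*).\tag{5}$$

If $\Omega$ consists of $n$ equally likely points, we obtain $C^n$ with its inner product divided by $n$. Rescaling the inner product affects neither $\kappa$ nor the ratio $\delta_F(x)/\|F(0)\|$.

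## 3. An Existence Theorem

In this section, $K=L^2(\Omega;C)$, where $\Omega$ is any probability space. We first show that (3), which concerns only comparable pairs, limits the failure of monotonicity on all pairs.

**Lemma 3.1.** Let $F\in\mathcal F(K,\kappa)$, with $k=1$. Then, for all $x,y\in K$,

$$\langle x-y,F(x)-F(y)\rangle\geqslant-\lambda\|x-y\|^2,\qquad\lambda=\frac{\kappa-\kappa_0}{\kappa_0-1}.\tag{6}$$

**Proof.** We begin with a quantitative form of the classical duality between normal and generating cones. For $z\in H$, put $w=P_{K^*}z$, $w'=P_{K^*}(-z)$, and $N^2=\|w\|^2+\|w'\|^2$. By (5),

$$N^2=\langle z,w-w'\rangle\leqslant\|z\|(1+\gamma)^{1/2}N.$$

Moreau's decomposition now gives

$$\|P_Kz\|^2+\|P_K(-z)\|^2=2\|z\|^2-N^2\geqslant(1-\gamma)\|z\|^2.$$

Consider the weakly compact convex set $\{a-b\mid a,b\in K,\ \|a\|^2+\|b\|^2\leqslant1\}$. Taking $(a,b)$ proportional to $(P_Kz,P_K(-z))$, we see that its support function is at least $(1-\gamma)^{1/2}\|z\|$. The set therefore contains the ball of radius $(1-\gamma)^{1/2}$ about the origin. Hence, every $z\in H$ has a representation

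$$z=a-b,\qquad a,b\in K,\qquad\|a\|^2+\|b\|^2\leqslant\|z\|^2/(1-\gamma).\tag{7}$$

Let $\Phi(x)=\kappa x-F(x)$. This map is monotone, by the Lipschitz condition. For $p,a,b\in K$, we have the identity

$$\begin{aligned}&\langle a-b,\Phi(p+a)-\Phi(p+b)\rangle+\langle a+b,\Phi(p+a+b)-\Phi(p)\rangle\\&\quad=\langle a,\Phi(p+a)-\Phi(p)\rangle+\langle a,\Phi(p+a+b)-\Phi(p+b)\rangle\\&\qquad+\langle b,\Phi(p+b)-\Phi(p)\rangle+\langle b,\Phi(p+a+b)-\Phi(p+a)\rangle.\end{aligned}$$

The second term on the left is nonnegative, and (3) applies to each term on the right. Therefore,

$$\langle a-b,\Phi(p+a)-\Phi(p+b)\rangle\leqslant2(\kappa-1)(\|a\|^2+\|b\|^2).\tag{8}$$

Write $z=x-y$ as in (7). Apply (8) to the triples $(y+jz/m,\ a/m,\ b/m)$, $j=0,\dots,m-1$, and add. The sum telescopes, and we obtain

$$\langle z,\Phi(x+b/m)-\Phi(y+b/m)\rangle\leqslant2(\kappa-1)\|z\|^2/(1-\gamma).$$

Letting $m\to\infty$ gives (6), since $2(\kappa-1)/(1-\gamma)-\kappa=\lambda$. ∎

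Define $R(\kappa)=0$ for $\kappa\leqslant\kappa_0$, and

$$R(\kappa)=\frac{\kappa-\kappa_0}{\kappa+\kappa_0-2}\qquad\text{for }\kappa>\kappa_0.$$

**Theorem 3.1.** Let $K=L^2(\Omega;C)$ and $F\in\mathcal F(K,\kappa)$.

(i) If $\kappa\leqslant\kappa_0$, then (1) has a solution.

(ii) For every $\kappa$, we have $\delta(F)\leqslant R(\kappa)\|F(0)\|$. Given $k$ and $0<\eta<1$, a point with residual at most $(R(\kappa)+\eta)\|F(0)\|$ can be found with $O(\eta^{-2}\log(2/\eta))$ evaluations of $F$ and $P_K$. The implied constant depends only on $\kappa$ and $\gamma$.

**Proof.** We may assume that $k=1$ and, by increasing $\kappa$, that $\kappa\geqslant\kappa_0$. Then $\lambda\geqslant0$ and $R(\kappa)=\lambda/(2+\lambda)$. Put

$$\mu=\lambda+\eta,\qquad x^0=-F(0)/(2+\mu),\qquad\tilde F(x)=F(x)+\mu(x-x^0).$$

By Lemma 3.1, $\tilde F$ is strongly monotone with constant $\eta$. It is Lipschitz with constant $L=\kappa+\mu$. Hence, $x\mapsto P_K(x-\eta L^{-2}\tilde F(x))$ is a contraction of $K$ with factor $\vartheta=(1-\eta^2/L^2)^{1/2}$. Its fixed point $x_\eta$ solves the GCP for $\tilde F$. From (3) with $y=0$,

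$$0=\langle x_\eta,\tilde F(x_\eta)\rangle\geqslant(1+\mu)\big(\|x_\eta\|^2-2\langle x_\eta,x^0\rangle\big).$$

Thus $\|x_\eta-x^0\|\leqslant\|x^0\|$, and in particular $\|x_\eta\|\leqslant\|F(0)\|$.

Let $u_j$ be the $j$th iterate of the contraction, started at 0. Then $\|u_j-x_\eta\|\leqslant\vartheta^j\|F(0)\|$. Using (4) for $\tilde F$, we get

$$\delta_F(u_{j+1})\leqslant\delta_{\tilde F}(u_{j+1})+\mu\|u_{j+1}-x^0\|\leqslant\Big[(2L+2L^2/\eta+\mu)\vartheta^j+\frac\mu{2+\mu}\Big]\|F(0)\|.$$

Since $\mu/(2+\mu)\leqslant R(\kappa)+\eta/2$, this proves (ii).

For (i), we have $\lambda=0$, and Minty's argument applies. By monotonicity, $\langle u-x_\eta,\tilde F(u)\rangle\geqslant0$ for all $u\in K$. A weak cluster point $x\in K$ of $x_\eta$, as $\eta\to0$, therefore satisfies $\langle u-x,F(u)\rangle\geqslant0$ for all $u\in K$. Replace $u$ by $x+t(u-x)$, divide by $t$, and let $t\downarrow0$. This gives $\langle u-x,F(x)\rangle\geqslant0$ for all $u\in K$, which is equivalent to (1) by Lemma 3.1 of Ref. 2. ∎

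## 4. A Nonexistence Theorem

The examples come from the equation $s=\operatorname{sgn}(Gs+g)$ in $L^2(\Omega)$, where $G$ is a linear operator. We first make this equation far from solvable, and then encode it in an affine GCP.

For real $s$ and $y$, let

$$\ell(s,y)=\min\{1,\ (1-s\operatorname{sgn}y)^+,\ 100|y|\}.$$

This function is Lipschitz with constant 1 in $s$ and with constant 100 in $y$. It equals 1 when $sy\leqslant0$ and $|y|\geqslant1/100$. We apply it to functions pointwise.

**Definition 4.1.** Let $G$ be a bounded linear operator on $L^2(\Omega)$, and let $g\in L^2(\Omega)$. The pair $(G,g)$ is *admissible* if $\|G\|\leqslant3$ and $\|g\|\leqslant2$. A function $s\in L^2(\Omega)$ is a *near fixed point* of $(G,g)$ if

$$\|s\|\leqslant3/2,\qquad\|\ell(s,Gs+g)\|<1/100.$$

**Lemma 4.1.** Let $U$ and $Z$ be independent centered normal variables, with $0\leqslant\operatorname{Var}U\leqslant4$ and $\operatorname{Var}Z\geqslant1/625$. Then,

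$$\Pr(Z\geqslant|U|+1/100)\geqslant0.0043.$$

**Proof.** The probability is smallest when $U=2N$ and $Z=N'/25$, with $N,N'$ independent and standard normal. By rotation invariance,

$$\Pr(Z\geqslant|U|)=\pi^{-1}\arctan(1/50)>0.0063.$$

The event $|U|\leqslant Z<|U|+1/100$ requires $N'\geqslant0$ and, given $N'$, confines $|N|$ to an interval of length $1/200$. Its probability is at most $\frac12(2/\pi)^{1/2}/200<0.002$. ∎

**Lemma 4.2.** Let $\Omega$ be the countable product of standard Gaussian lines, with coordinates $g_0,g_1,\dots$. There is a linear isometry $G$ of $L^2(\Omega)$ into itself such that $(G,g_0)$ has no near fixed point.

**Proof.** The finite products of normalized Hermite polynomials in distinct coordinates form an orthonormal basis of $L^2(\Omega)$. List them in any order. For $j=1,2,\dots$, let $v_j$ be the first unused member which depends only on $g_0,\dots,g_{j-1}$. Once a member is eligible, it can be passed over only for one of its finitely many predecessors. Hence, $v_1,v_2,\dots$ is the whole basis. Define the isometry $G$ by

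$$Gv_j=g_j,\qquad j\geqslant1.$$

Let $s=\sum_{j\geqslant1}a_jv_j$ with $\|s\|\leqslant3/2$. Put $a_0=1$, so that $Y=Gs+g_0=\sum_{j\geqslant0}a_jg_j$. Let $t\geqslant0$ be the largest index with $\sum_{j\geqslant t}a_j^2\geqslant1/625$, and write

$$w=\sum_{1\leqslant j\leqslant t}a_jv_j,\qquad U=\sum_{0\leqslant j<t}a_jg_j,\qquad Z=\sum_{j\geqslant t}a_jg_j.\tag{9}$$

Then $\|s-w\|<1/25$ and $Y=U+Z$, and the variances of $U$ and $Z$ are as in Lemma 4.1. Both $w$ and $U$ depend only on $g_0,\dots,g_{t-1}$, and $Z$ is independent of these variables.

Let $\sigma=1$ where $w\geqslant0$ and $\sigma=-1$ elsewhere, and put $Z'=-\sigma Z$. By the symmetry of $Z$, the pair $(U,Z')$ has the same law as $(U,Z)$. Wherever $Z'\geqslant|U|+1/100$, we have $\sigma Y\leqslant-1/100$, and so $\ell(w,Y)=1$. Therefore,

$$\|\ell(s,Y)\|\geqslant\|\ell(w,Y)\|-\|s-w\|\geqslant(0.0043)^{1/2}-0.04>1/100.\qquad∎$$

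The encoding uses a chord of the cone $B=C\times C\subset E^{2d}$. The direction of this chord is what produces the constant $\kappa_0$.

**Lemma 4.3.** There are a unit vector $z\in E^{2d}$, a point $p$ with $p\pm z\in B$, and a number $A\geqslant1$ such that, with $Q=I-zz^T$, every $\xi\in B$ satisfies

$$|Q\xi|^2\geqslant|\xi|^2/\kappa_0,\tag{10}$$

$$|z^T(\xi-p)|\leqslant1+A|Q(\xi-p)|.\tag{11}$$

**Proof.** The cone $B^*=C^*\times C^*$ contains unit vectors $y,y'$ with $y^Ty'=-\gamma$. If $\gamma>0$, take a maximizing pair of (2) in the first factor. If $\gamma=0$, take one unit vector from each factor.

Put $z=(y-y')/|y-y'|$. Then $y^Tz=-y'^Tz=\kappa_0^{-1/2}$. Hence, both $z$ and $-z$ are at distance at least $\kappa_0^{-1/2}$ from $B$. For a unit vector $\xi\in B$, the distance from $z$ to the line spanned by $\xi$ equals $|Q\xi|$, and this line lies in $B\cup(-B)$. This proves (10).

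Take a line with direction $z$ through an interior point of $B$. By (10), it meets $B$ in a bounded segment, whose midpoint is interior to $B$. After a dilation, the segment is $[p-z,p+z]$. Choose $A\geqslant1$ so that $B$ contains the closed ball of radius $1/A$ about $p$.

Let $\xi=p+sz+w\in B$, with $w\perp z$. If $w=0$, then $|s|\leqslant1$. Otherwise, $p+sz/(1+A|w|)$ is a convex combination of $\xi$ and $p-w/(A|w|)$, so it lies in $B$. Thus $|s|\leqslant1+A|w|$, which is (11). ∎

We fix the following constants, which depend only on $C$:

$$\varepsilon_0=\frac1{15A^2},\qquad D=|p|+1,\qquad\rho=\frac{\varepsilon_0}{20000},\qquad c=\Big(\frac\rho{16D}\Big)^2.$$

For a pair $(G,g)$ on any probability space $\Omega$, and for $x\in L^2(\Omega;E^{2d})$, define

$$s(x)=z^T(x-p),\qquad F_\varepsilon(x)=Q(x-p)-\varepsilon\,(Gs(x)+g)\,z.\tag{12}$$

The first term of $F_\varepsilon$ keeps an approximate solution near the chord. The second selects an endpoint of the chord according to the sign of $Gs+g$.

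**Lemma 4.4.** Let $(G,g)$ be admissible, let $0<\varepsilon\leqslant\varepsilon_0$, and write $F_\varepsilon(x)=Mx+q$.

(i) We have $\|M\|\leqslant1$, $\|q\|\leqslant D$, and $\langle x,Mx\rangle\geqslant(1/\kappa_0-3\varepsilon)\|x\|^2$ on $L^2(\Omega;B)$.

(ii) If $x\in L^2(\Omega;B)$ and $\delta_{F_\varepsilon}(x)\leqslant\varepsilon/20000$, then $s(x)$ is a near fixed point of $(G,g)$.

**Proof.** We have

$$Mx=Qx-\varepsilon\,G(z^Tx)\,z,\qquad q=-Mp-\varepsilon gz.\tag{13}$$

The two terms of $Mx$ are orthogonal, and $3\varepsilon\leqslant1/5$. Together with (10), this gives (i).

For (ii), let $e$ attain the minimum in Definition 2.2. Put

$$s=s(x),\quad w=Q(x-p),\quad\alpha=Qe,\quad\beta=z^Te,\quad Y=Gs+g,\quad Y'=Y-\beta/\varepsilon.$$

Then $F_\varepsilon(x)+e=w+\alpha-\varepsilon Y'z$. Almost everywhere, this vector lies in $B^*$. It is also orthogonal to $x$ almost everywhere, because their pointwise product is nonnegative and has integral zero.

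Let $\sigma=\operatorname{sgn}Y'$. Since $p+\sigma z\in B$, the same vector has a nonnegative product with $p+\sigma z-x=(\sigma-s)z-w$. That is,

$$|w|^2+w^T\alpha+\varepsilon|Y'|(1-\sigma s)\leqslant0\qquad\text{almost everywhere}.\tag{14}$$

By (11), $1-\sigma s\geqslant-A|w|$, so (14) gives $|w|\leqslant|\alpha|+\varepsilon A|Y'|$. A second use of (11) yields

$$|s|\leqslant1+A|\alpha|+A^2|\beta|+A^2\varepsilon|Y|.$$

Now $\|e\|\leqslant\varepsilon/2$ and $\|Y\|\leqslant3\|s\|+2$. Hence,

$$\|s\|\leqslant1+3A^2\varepsilon(1+\|s\|)\leqslant1+(1+\|s\|)/5,$$

and so $\|s\|\leqslant3/2$.

Since $|w|^2+w^T\alpha\geqslant-|\alpha|^2/4$, inequality (14) also gives

$$\ell(s,Y')^2\leqslant100|Y'|(1-\sigma s)^+\leqslant25|\alpha|^2/\varepsilon.$$

Consequently,

$$\|\ell(s,Y)\|\leqslant5\|\alpha\|/\varepsilon^{1/2}+100\|\beta\|/\varepsilon\leqslant105\|e\|/\varepsilon<1/100.\qquad∎$$

These lemmas already show that $\kappa_0$ cannot be increased in Theorem 3.1. To obtain the correct residual for large $\kappa$ as well, we add one more block of variables. For $\kappa>\kappa_0$, put

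$$r(\kappa)=\frac{c(\kappa-\kappa_0)}{1+c(\kappa-\kappa_0)}.\tag{15}$$

**Lemma 4.5.** Let $K_1$ be a closed convex cone in a Hilbert space, and suppose that $K_1$ is not a subspace. Let $K=K_1\times L^2(\Omega;B)$ and $\kappa>\kappa_0$. There is a Borel map $S:K\to L^2(\Omega)$, and for every admissible pair $(G,g)$ there is a map $F\in\mathcal A(K,\kappa)$, such that the following hold.

(i) If $\delta_F(u,x)\leqslant r(\kappa)\|F(0)\|$, then $S(u,x)$ is a near fixed point of $(G,g)$.

(ii) The constant $k$ does not depend on $(G,g)$. A value of $F$ can be computed from $g$ and one product with $G$. A value of the adjoint of its linear part can be computed from $g$ and one product with the adjoint $G^T$.

**Proof.** Suppose first that $\kappa<16$. Take

$$\varepsilon=\varepsilon_0(1/\kappa_0-1/\kappa),\qquad F(u,x)=(u,F_\varepsilon(x)),\qquad S(u,x)=s(x).$$

By Lemma 4.4(i), $F\in\mathcal A(K,\kappa)$ with $k=1/\kappa$. Moreover,

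$$r(\kappa)\|F(0)\|\leqslant cD(\kappa-\kappa_0)\leqslant\rho(\kappa-\kappa_0)/32\leqslant\varepsilon/20000.$$

As $\delta_{F_\varepsilon}(x)\leqslant\delta_F(u,x)$, assertion (i) follows from Lemma 4.4(ii).

Suppose now that $\kappa\geqslant16$. Choose $\xi\in K_1$ with $-\xi\notin K_1$. The vector $P_{K_1^*}\xi=\xi+P_{K_1}(-\xi)$ is nonzero and lies in $K_1\cap K_1^*$. Let $h$ be its normalization. Write $F_{\varepsilon_0}(x)=Mx+q$, put $\tau=\kappa^{1/2}/4\geqslant1$, and define

$$F(u,x)=\Big(u-h,\ \ \tau^2Mx+\frac{\tau\langle h,u\rangle}{4D}\,q\Big).$$

Then $\|F(0)\|=1$, and the linear part has norm at most $2\tau^2=\kappa/8$. Since $1/\kappa_0-3\varepsilon_0\geqslant1/4$, its quadratic form on $K$ is at least

$$\|u\|^2+\tfrac14\tau^2\|x\|^2-\tfrac14\tau\|u\|\,\|x\|\geqslant\tfrac18(\|u\|^2+\|x\|^2).$$

Thus $F\in\mathcal A(K,\kappa)$ with $k=1/8$.

Let $(u,x)\in K$ and $t=\langle h,u\rangle\geqslant0$. The square of $\delta_F(u,x)$ is the sum of the squared residuals of the two blocks. If $u-h+e\in K_1^*$, then pairing with $h$ gives $\|e\|\geqslant1-t$. The first residual is therefore at least $(1-t)^+$.

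If $t=0$, then $\delta_F(u,x)\geqslant1>r(\kappa)$, and we set $S(u,x)=0$. If $t>0$, put $\hat x=4D\tau x/t$ and $S(u,x)=s(\hat x)$. The second block of $F(u,x)$ equals $\frac{\tau t}{4D}F_{\varepsilon_0}(\hat x)$, so its residual is $\frac{\tau t}{4D}\delta_{F_{\varepsilon_0}}(\hat x)$. If $s(\hat x)$ is not a near fixed point, then $\delta_{F_{\varepsilon_0}}(\hat x)>\rho$ by Lemma 4.4(ii). Since $(\tau\rho)^2/(4D)^2=c\kappa$, we obtain

$$\delta_F(u,x)^2\geqslant\big((1-t)^+\big)^2+c\kappa t^2\geqslant\frac{c\kappa}{1+c\kappa}>r(\kappa)^2.$$

This proves (i). In both cases, (ii) follows from (13). ∎

The main theorem can now be proved.

**Theorem 4.1.** Let $C\neq E^d$ be a solid, closed, convex cone, and let $K=L^2([0,1];C)$. For every $\kappa>\kappa_0$, there is an affine map $F\in\mathcal A(K,\kappa)$ such that

$$\delta(F)\geqslant r(\kappa)\|F(0)\|>0.$$

**Proof.** Let $\Omega$ and $(G,g_0)$ be as in Lemma 4.2. This pair is admissible. The space $\Omega$ is a nonatomic standard probability space, so it is isomorphic to $[0,1]$ modulo null sets. By cutting $[0,1]$ into three intervals, we obtain a linear isometry of the ambient spaces which carries $K$ onto $K\times L^2(\Omega;B)$.

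Apply Lemma 4.5 with $K_1=K$. There is no near fixed point, so every point has residual greater than $r(\kappa)\|F(0)\|$. In particular, 0 is not a solution, and so $F(0)\neq0$. ∎

Combining this with Theorem 3.1, we have the following corollary.

**Corollary 4.1.** Let $C$ and $K$ be as in Theorem 4.1. The GCP is solvable for every $F\in\mathcal A(K,\kappa)$ if, and only if, $\kappa\leqslant2/(1+\gamma)$. For $\kappa>\kappa_0$, the supremum $\Delta(\kappa)$ of $\delta(F)/\|F(0)\|$, over the maps of this class with $F(0)\neq0$, satisfies

$$c\,(\kappa-\kappa_0)\leqslant\frac{\Delta(\kappa)}{1-\Delta(\kappa)}\leqslant\frac{\kappa-\kappa_0}{2(\kappa_0-1)}.$$

The same statements hold for $\mathcal F(K,\kappa)$.

Thus $\Delta(\kappa)$ is of order $\kappa-\kappa_0$ near the critical value, and $1-\Delta(\kappa)$ is of order $1/\kappa$ for large $\kappa$. We have not tried to optimize $c$.

**Example.** Let $C$ be the half-line. One can take $z=(1,-1)/\sqrt2$, $p=(1,1)/\sqrt2$, and $A=1$ in (10)–(11). With $G$ as in Lemma 4.2, the map (12) becomes, after rescaling,

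$$F(u,v)=(u+v-1-\varepsilon Y,\ \ u+v-1+\varepsilon Y),\qquad Y=G(u-v)+g_0,$$

on pairs of nonnegative functions. Its linear part has norm 2 and is strongly copositive with $k=1-\varepsilon$. For $0<\varepsilon\leqslant1/15$, this linear complementarity problem has no approximate solutions.

**Remark 4.1.** The examples remain unsolvable under all sufficiently small perturbations of $M$ and $q$ in norm. Indeed, strong copositivity gives a common bound for the solutions $x$ of nearby problems $F'$. Any such solution would satisfy $\delta_F(x)\leqslant\|F'(x)-F(x)\|<\delta(F)$, which is impossible.

**Remark 4.2.** The operator $M$ in Theorem 4.1 cannot be symmetric. In the symmetric case, the step $x'=P_K(x-F(x)/\|M\|)$ lowers $\frac12\langle x,Mx\rangle+\langle q,x\rangle$ by at least $\frac12\|M\|\,\|x-x'\|^2$. This function is bounded below on $K$, so (4) gives $\delta(F)=0$.

## 5. Finite-Dimensional Case

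Let $K=C^n$. By Theorem 4.3 of Ref. 2, the GCP is solvable for every $F\in\mathcal A(K,\kappa)$. The obstruction of Section 4 now appears as a cost of finding an approximate solution.

An *algorithm* is given $C,n,\kappa,k$. It evaluates $F(x)=Mx+q$ at adaptively chosen points of $E^{dn}$ and returns a point of $K$. Its choices are arbitrary Borel functions of the earlier answers and, if it is randomized, of a random seed. Only the queries are counted. We say that it *succeeds* if its output satisfies

$$\delta_F(x)\leqslant r(\kappa)\|F(0)\|,$$

where $r(\kappa)$ is given by (15) and does not depend on $n$.

We use two standard facts (Ref. 15, Corollary 5.35 and Section 5.2.2). First, an $m\times N$ matrix $\Gamma$ with independent standard normal entries satisfies

$$\Pr\big(\|\Gamma\|>\sqrt m+\sqrt N+t\big)\leqslant2e^{-t^2/2},\qquad t\geqslant0,\tag{16}$$

in the Euclidean operator norm. Second, a ball or sphere of radius $a$ in $E^T$ contains an $\eta$-net with at most $(1+2a/\eta)^T$ points.

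In what follows, $\Omega$ consists of $m$ equally likely points. Thus $L^2(\Omega)$ is $E^m$ with $\langle u,v\rangle=u^Tv/m$.

**Lemma 5.1.** There is an absolute constant $b\in(0,1/5)$ with the following property, for all large $m$ and all $1\leqslant T\leqslant bm$. Let $g_0,\dots,g_T$ be independent vectors in $E^m$ with independent standard normal entries. Let $v_1,\dots,v_T$ be orthonormal in $L^2(\Omega)$, with $v_j$ a Borel function of $g_0,\dots,g_{j-1}$. Let $P_j$ be the orthogonal projection onto the span of $v_1,\dots,v_j$. Then, with probability at least $1-e^{-bm}$,

$$\Big\|\sum_{j=0}^Ta_jg_j\Big\|\leqslant2|a|\qquad\text{for all }a\in E^{T+1},\tag{17}$$

$$\Big\|\sum_{j=1}^Ta_jP_jg_j\Big\|\leqslant10^{-5}|a|\qquad\text{for all }a\in E^T,\tag{18}$$

$$\Big\|\ell\Big(\sum_{j=1}^Ta_jv_j,\ g_0+\sum_{j=1}^Ta_jg_j\Big)\Big\|\geqslant0.015\qquad\text{for all }a\in E^T,\ |a|\leqslant3/2.\tag{19}$$

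**Proof.** For large $m$, we have $T+1\leqslant m/4$. By (16), inequality (17) fails with probability at most $2e^{-m/8}$.

For (18), fix unit vectors $a,a'\in E^T$, and consider

$$X=\Big\langle\sum_ja_jP_jg_j,\ \sum_ia_i'v_i\Big\rangle=\sum_ja_j\Big\langle g_j,\ \sum_{i\leqslant j}a_i'v_i\Big\rangle.$$

Given $g_0,\dots,g_{j-1}$, the $j$th term is centered normal, with variance at most $a_j^2/m$. By successive conditioning, $e^{\theta X}$ has expectation at most $e^{\theta^2/(2m)}$ for every real $\theta$. Hence, $\Pr(X>t)\leqslant e^{-mt^2/2}$ for $t>0$. The norm of a bilinear form is at most twice its maximum over a pair of $\frac14$-nets of the unit sphere. Thus (18) fails with probability at most $81^T\exp(-10^{-10}m/8)$.

For (19), fix $a$ and put $a_0=1$. Define $t,w,U,Z$ as in (9), and define $\sigma$ and $Z'$ coordinatewise as in the proof of Lemma 4.2. The index $t$ depends only on $a$. The vectors $U$ and $\sigma$ are functions of $g_0,\dots,g_{t-1}$. The vector $Z$ is independent of these and has independent symmetric entries. Hence, $(U,Z')$ has the same law as $(U,Z)$, and the $m$ events

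$$Z_i'\geqslant|U_i|+1/100$$

are independent. By Lemma 4.1, each has probability at least 0.0043. By Hoeffding's inequality, at least $0.0036m$ of them occur, except with probability at most $\exp(-2(0.0007)^2m)$. When they do, the left side of (19) is at least $0.06-0.04=0.02$.

Apply this to a $10^{-5}$-net of the ball $|a|\leqslant3/2$, with at most $(1+3\cdot10^5)^T$ points. Under (17), the left side of (19) is Lipschitz in $a$ with constant 201. The bound 0.02 on the net therefore gives (19). The total probability of failure is at most

$$2e^{-m/8}+81^T\exp(-10^{-10}m/8)+(1+3\cdot10^5)^T\exp(-2(0.0007)^2m).$$

This is at most $e^{-bm}$ if $b$ is small enough and $m$ is large. ∎

**Theorem 5.1.** There are absolute constants $c_0>0$ and $n_0$ such that the following hold for every solid, closed, convex cone $C\neq E^d$, every $\kappa>\kappa_0$, and every $n\geqslant n_0$.

(i) For every randomized algorithm which evaluates $F$ at most $c_0n$ times, there is a map $F\in\mathcal A(C^n,\kappa)$ on which it succeeds with probability at most $e^{-c_0n}$.

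(ii) Every deterministic algorithm which makes at most $c_0n$ queries, each an evaluation of $F$ or a product with $M^T$, fails on some $F\in\mathcal A(C^n,\kappa)$.

**Proof.** Put $m=\lfloor(n-1)/2\rfloor$ and $T=\lfloor bm\rfloor$. After rescaling the inner product, $C^n=C^{n-2m}\times L^2(\Omega;B)$. Choose $c_0$ and $n_0$ so that, for $n\geqslant n_0$, Lemma 5.1 applies, $c_0n\leqslant T-1$, and $2e^{-bm}\leqslant e^{-c_0n}$.

Run the algorithm on the maps of Lemma 4.5, and apply $S$ to its output. This gives a procedure which knows $g$, multiplies vectors $s_1,\dots,s_{T-1}$ by $G$, and returns a vector $s_T$. In case (ii), it may also multiply them by $G^T$. If $(G,g)$ is admissible and the algorithm succeeds, then $s_T$ is a near fixed point.

As the procedure runs, construct orthonormal vectors $v_1,\dots,v_T$ with $s_j$ in the span of $v_1,\dots,v_j$. Use the Gram–Schmidt process. When $s_j$ is already in the preceding span, use instead the first coordinate vector outside that span.

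(i) Let $G$ have independent centered normal entries of variance $1/m$. Let $g=g_0$ be a standard normal vector independent of $G$. Fix the random seed, and put $g_j=Gv_j$. By induction, $v_j$ is a function of $g_0,\dots,g_{j-1}$. Conditioning on these vectors fixes $G$ on the span of $v_1,\dots,v_{j-1}$ and leaves its Gaussian law on the orthogonal complement unchanged. Since $|v_j|^2=m$, the vector $g_j$ is standard normal and independent of its predecessors.

By (19), $s_T$ is a near fixed point with probability at most $e^{-bm}$. The same bound holds after averaging over the seed. By (16), the pair $(G,g)$ is admissible with probability at least $1/2$ when $m$ is large. Hence, for some admissible pair, the probability of success is at most $2e^{-bm}$.

(ii) Draw independent standard normal vectors $g_0,\dots,g_T$, and put $g=g_0$. Once $v_j$ has been constructed, put $\hat g_j=g_j-P_jg_j$. In answer to the $j$th query, report

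$$\sum_{i\leqslant j}\langle s_j,v_i\rangle\hat g_i\quad\text{as }Gs_j,\qquad\qquad\sum_{i<j}\langle s_j,\hat g_i\rangle v_i\quad\text{as }G^Ts_j.$$

Again, $v_j$ is a function of $g_0,\dots,g_{j-1}$. At the end, define

$$Gs=\sum_{i=1}^T\langle s,v_i\rangle\hat g_i.$$

All the answers are correct for this operator, because $s_j\perp v_i$ for $i>j$ and $s_j\perp\hat g_i$ for $i\geqslant j$.

Fix an outcome for which (17)–(19) hold. By (17)–(18), the pair $(G,g)$ is admissible. Write $s_T=\sum_ja_jv_j$. If $\|s_T\|=|a|\leqslant3/2$, then (18)–(19) give

$$\|\ell(s_T,Gs_T+g)\|\geqslant0.015-100\cdot10^{-5}\cdot\tfrac32>1/100.$$

Thus $s_T$ is not a near fixed point. Being deterministic, the algorithm makes this same run on the map assigned to $(G,g)$, and so it fails. ∎

The order of the bound is exact for fixed $C$, because $dn+1$ evaluations determine $F$. The larger relative residual $R(\kappa)+\eta$, on the other hand, is reached in a number of evaluations independent of $n$, by Theorem 3.1. Hence, every fixed relative accuracy can be reached on $\mathcal A(C^n,\kappa)$ with a number of evaluations independent of $n$ if, and only if, $\kappa\leqslant\kappa_0$. We do not know whether Theorem 5.1(ii) extends to randomized algorithms.
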